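# Pauli sparsity helps in online learning of quantum states under the squared loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal and Liu showed that, against general Lipschitz losses, restricting an adversary to Pauli-sparse measurements does not reduce the $\Theta(\sqrt{nT})$ regret of learning an $n$-qubit state over $T$ rounds. We show that it does under the squared loss. Let $d=2^n$. For effects with polynomially many Pauli terms, the minimax regret is $\Theta(\sqrt{nT})$ up to $T=d^{2-\gamma}$, for any fixed $\gamma>0$, and is $\Theta(\sqrt T)$ from $T=d^2\,\mathrm{poly}(n)$ to $T=d^4$. For unrestricted effects it stays $\Theta(\sqrt{nT})$ up to $T=d^{4-\gamma}$.

The improvement comes from short descriptions. Every family of effects with metric entropy $h$ admits regret $O(\sqrt T+d\,\mathrm{poly}(n)(h+\ln T))$. In particular, the same transition occurs for the family of all measurements with circuits of a given polynomial size.

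## 1 Introduction

Reconstructing an $n$-qubit state takes exponentially many measurements, so one often settles for predicting their outcomes. In the online model of Aaronson, Chen, Hazan, Kale and Nayak [ACH+18], the measurements arrive one at a time from an adversary, and the learner competes with the best state in hindsight. Regret $O(\sqrt{nT})$ is always achievable.

Bansal and Liu [BL26] asked which restrictions on the measurements improve this bound. They proved that low rank and sparsity in the standard basis do, and that sparsity in the Pauli basis does not.

Their hard Pauli instance repeats the $n$ effects $(I+Z_i)/2$ and scores predictions by the absolute loss. When the goal is to predict outcome probabilities, the squared loss is more natural, because its expectation is minimized by the true probability. Under that loss their instance is easy: it has $n$ parameters and regret $O(n\ln T)$. A hard instance must use many different effects, and may choose each one in response to earlier outcomes. This leads to the following question.

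> *Under the squared loss, is an adversary with Pauli-sparse measurements as strong as an unrestricted one?*

### 1.1 Our directions and contributions

*We show that it is not. The factor $\sqrt n$ disappears near $T=4^n$ for Pauli-sparse effects, but survives almost to $T=16^n$ for unrestricted effects.*

The first horizon allows about one shot per Pauli operator. The second is the scale of full tomography from two-outcome Pauli measurements.

*We also show that the improvement holds for every family of effects with short descriptions.*

No assumption on rank, locality or commutation is needed. Thus an adversary who forces regret $\Omega(\sqrt{nT})$ at $T=8^n$, say, must use measurements of exponential circuit complexity.

## 2 Technical results

### 2.1 Background: online learning under the squared loss

Let $n\ge2$ and $d=2^n$. Let $\mathcal E$ be a family of effects, that is, of $d\times d$ matrices with $0\preceq E\preceq I$. In round $t$ the learner announces a state $\rho_t$. The adversary then reveals $E_t\in\mathcal E$ and $b_t\in[0,1]$. We write $R_T(\mathcal E)$ for the minimax value of

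$$\sum_{t=1}^T(\operatorname{tr}E_t\rho_t-b_t)^2-\min_\rho\sum_{t=1}^T(\operatorname{tr}E_t\rho-b_t)^2 .$$

Let $h_T(\mathcal E)$ be the logarithm of the least number of effects needed to approximate every member of $\mathcal E$ within $1/T$ in operator norm.

**Related works.** For the squared loss, [ACH+18] gave the bounds $O(\sqrt{nT})$ and $\Omega(n)$ and asked for the optimal regret. Exp-concavity gives $O(d^2\ln T)$ [CL06], which is useful only once $T$ reaches about $d^4$. A remark in [BL26] extends their optimality claim to the squared loss, but their lower bound uses the absolute loss and does not transfer. Shattering constructions, which do give lower bounds for the squared loss [RS14], appear in [Aar07, MAGR25] for smaller ranges of parameters. For diagonal states and effects, Gerchinovitz and Yu [GY14] showed that the factor $\sqrt{\ln d}$ disappears at $T\approx d^2$. That problem has $d$ parameters, whereas ours has $d^2$.

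The closest technique comes from matrix discrepancy, which Hopkins, Raghavendra and Shetty [HRS22] connected to quantum random access codes. Bansal, Jiang and Meka [BJM23] discard the leading directions of a covariance and then apply the intrinsic freeness inequality of [BBvH23]. We borrow this idea. The matrix Spencer conjecture has since been proved in full [AS26, Kat26]. These works concern matrices fixed in advance. Here the matrices may depend on earlier outcomes, and Proposition 2.4 shows that this changes the answer.

### 2.2 Our results

**Theorem 2.1 (Regret for effects with short descriptions).** *There is a universal constant $C$ such that, for every $n\ge 2$, $T\ge1$ and $\mathcal E$,*

$$R_T(\mathcal E)\le C\Big(\sqrt T+d\,n^{13}\big(h_T(\mathcal E)+\ln(dT)\big)\Big).$$

The proof is in Section 4.1. Let $\mathcal S_\kappa$ be the family of effects with at most $\kappa$ nonzero Pauli coefficients.

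**Theorem 2.2 (Tight minimax regret for Pauli-sparse effects).** *Let $2\le\kappa\le d^2$ and $0<\gamma<1$. Then*

$$R_T(\mathcal S_\kappa)=\begin{cases}\Theta_\gamma(\sqrt{nT}), & n\le T\le d^{2-\gamma},\\[2pt] \Theta(\sqrt T), & \kappa^2n^{28}d^2\le T\le d^4.\end{cases}$$

*The implied constants do not depend on $\kappa$.*

**Corollary 2.3 (Efficient measurements).** *Let $n\le G\le d$. Theorem 2.2 also holds, with $G$ in place of $\kappa$, for the family of effects implemented by adding ancillas, applying at most $G$ two-qubit gates and measuring one qubit.*

The next result shows that the restriction on the effects is what causes the improvement.

**Proposition 2.4 (Unrestricted effects).** *For the family of all effects and $n\le T\le d^{4-\gamma}$, the minimax regret is $\Theta_\gamma(\sqrt{nT})$.*

These three statements are proved in Section 4.2.

| Admissible effects | Horizon | Previous upper bound [ACH+18] | Minimax regret (this work) |
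|---|---|---|---|
| $\mathrm{poly}(n)$ Pauli terms or gates | $n\le T\le d^{2-\gamma}$ | $O(\sqrt{nT})$ | $\Theta_\gamma(\sqrt{nT})$ |
| $\mathrm{poly}(n)$ Pauli terms or gates | $d^2\,\mathrm{poly}(n)\le T\le d^4$ | $O(\sqrt{nT})$ | $\Theta(\sqrt T)$ |
| Arbitrary | $n\le T\le d^{4-\gamma}$ | $O(\sqrt{nT})$ | $\Theta_\gamma(\sqrt{nT})$ |

*Table 1: Regret under the squared loss.*

**Remark 2.5 (Scope).** For $\kappa=2^{o(n)}$, the transition is located at $T=d^{2+o(1)}$. We do not determine the regret inside that window, or the location of the transition when $\kappa$ is a power of $d$. The learner is not computationally efficient, and the powers of $n$ have not been optimized.

## 3 Preliminaries and notation

Let $\mathcal H$ be the real Hilbert space of Hermitian $d\times d$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and norm $\|\cdot\|_F$. The operator norm is $\|\cdot\|$. We write $\operatorname{Tr}$ for the trace of an operator on $\mathcal H$. The second moment of a random $X\in\mathcal H$ is the operator $W\mapsto\mathbb E\langle X,W\rangle X$. Every effect has Frobenius norm at most $\sqrt d$.

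We use the following known results.

**Lemma 3.1 (Intrinsic freeness [BBvH23]).** *If a centered Gaussian $Z\in\mathcal H$ satisfies $\mathbb EZ^2\preceq\sigma^2I$ and $\mathbb E\langle W,Z\rangle^2\le v^2\|W\|_F^2$ for all $W\in\mathcal H$, then*
$$\mathbb E\|Z\|\le2\sigma+C\sqrt{\sigma v}\,(\ln d)^{3/4}.$$

**Lemma 3.2 (Matrix concentration [Tro11, Tro15]).**

*(a) Let $\xi_t$ be independent uniform signs or standard Gaussians. Let $V_t\in\mathcal H$ depend only on $\xi_1,\dots,\xi_{t-1}$, and suppose that always $\sum_tV_t^2\preceq\sigma^2I$. Then $\Pr(\|\sum_t\xi_tV_t\|\ge s)\le2de^{-s^2/2\sigma^2}$.*

*(b) Let $N$ be a random $d_1\times d_2$ matrix such that $\|N\|$, $\|\mathbb ENN^*\|$ and $\|\mathbb EN^*N\|$ are at most $\beta$. The mean $\bar N$ of $\ell$ independent copies satisfies $\mathbb E\|\bar N-\mathbb EN\|\le\sqrt{2a}+a$, where $a=\beta\ln(d_1+d_2)/\ell$.*

**Lemma 3.3 (Exponential weights [CL06, Chapter 3]).** *Suppose predictions and labels lie in an interval of length $D$, and let $\pi$ be a prior on experts. Average their predictions with weights proportional to $\pi\cdot\exp(-\text{past loss}/2D^2)$. For every distribution $\nu$ on experts, the total squared loss of this average is at most $\mathbb E_\nu[\text{total loss}]+2D^2\,\mathrm{KL}(\nu\|\pi)$.*

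**Lemma 3.4 (Bourgain [Bou89]).** *For $p>2$, any $m$ orthonormal functions bounded by $1$ on a probability space contain a subset $S$ with $|S|\ge m^{2/p}$ such that $\|\sum_{\chi\in S}c_\chi\chi\|_{L^p}\le C_p\|c\|_2$ for all $c$.*

## 4 Tight minimax regret for effects with short descriptions### 4.1 Upper bound by comparison with a Gaussian model

We first construct a *forecaster*, which sees $E_t$, predicts any $x_t\in[-3,3]$, and then receives a label $y_t\in[-3,3]$. Its regret is again measured against the best state. Appendix A converts it into a learner that announces states in advance.

The plan is as follows. Under the squared loss, guessing $m$ bits about the future costs only $O(m)$ regret. We guess a sample of $d\,\mathrm{poly}(n)$ future effects, together with their expectations in the best state. Each effect then splits into a combination of sampled effects, whose expectation is known, and a residual. The sample also determines the covariance of the residuals well enough to compare them with a fixed Gaussian matrix, however adaptively they were chosen.

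Throughout, set
$$K=n^7,\qquad \lambda=n^{-3},\qquad \ell=\lceil C_0dn^6\rceil,$$
where $C_0$ is a large constant. For a list $S=(A_1,\dots,A_\ell)$ of effects, let $\Sigma_S$ be the second moment of a uniformly chosen entry. Define

$$\mathcal R_S=\lambda(\lambda+\Sigma_S)^{-1},\qquad Z_S=\frac1{\sqrt\ell}\sum_{i=1}^\ell g_i\,\mathcal R_SA_i,$$

with independent standard Gaussians $g_i$. The second moment of $Z_S$ is $\mathcal R_S\Sigma_S\mathcal R_S$, which is at most $\Sigma_S$ and at most $\lambda$. Consequently,

$$\mathbb EZ_S^2\preceq\frac1\ell\sum_iA_i^2\preceq I,\qquad \mathbb E\langle W,Z_S\rangle^2\le\lambda\|W\|_F^2. \tag{1}$$

The first lemma combines column sampling for ridge regression [Bac13] with the idea of approximating a channel by about $d$ Kraus operators [Aub09, LW24]. The residuals can have large operator norm, so we apply concentration only to the original effects.

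**Lemma 4.1 (A sample determines the residual covariance).** *For every finitely supported distribution $\mu$ on effects, there is a list $S$ of length $\ell$ from its support such that, for all $0\preceq Y\preceq I$,*

$$\mathbb E_{A\sim\mu}\,(\mathcal R_SA)\,Y\,(\mathcal R_SA)\ \preceq\ \mathbb E\,Z_SYZ_S+\frac1nI .$$

*Proof.* Let $\Sigma$ be the second moment of $\mu$, and let $\varepsilon=1/(4n)$. Associate three linear maps with $A\sim\mu$:

$$N_1X=\sqrt d\,AXA,\qquad N_2u=\lambda^{-1/2}(Au)\otimes A,\qquad N_3X=\langle\tilde A,X\rangle\tilde A .$$

Here $X\in\mathcal H$, $u\in\mathbb C^d$ and $\tilde A=(\lambda+\Sigma)^{-1/2}A$. In $N_2$, the last factor $A$ is viewed as a vector in $\mathbb R^{d^2}$.

Put $\beta=d/\lambda$. Then $\|N_1\|,\|N_2\|\le\sqrt\beta$. Also $0\preceq N_3\preceq\beta$ and $\mathbb EN_3\preceq1$. Lemma 3.2(b) therefore applies to the direct sum of the three maps. For $C_0$ large, it gives a list $S$ on which all three empirical means are within $\varepsilon$ of their expectations.

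Fix $Y$ and a unit vector $u$. Define the real-linear map $LX=Y^{1/2}Xu$, so that $\|LX\|^2=\langle u,XYXu\rangle$. In particular, $\operatorname{Tr}(L^*L\Sigma_S)\le1$. Write
$$\Delta=\Sigma-\Sigma_S,\qquad \mathcal Q=1-\mathcal R_S=\Sigma_S(\lambda+\Sigma_S)^{-1}.$$
We must show that the following quantity is at most $4\varepsilon$:

$$\operatorname{Tr}(L^*L\,\mathcal R_S\Delta\mathcal R_S)=\operatorname{Tr}(L^*L\Delta)-2\operatorname{Tr}(L^*L\,\mathcal Q\Delta)+\operatorname{Tr}(L^*L\,\mathcal Q\Delta\mathcal Q).$$

The first term equals $\langle Y,(\mathbb E_\mu-\mathbb E_S)Auu^*A\rangle$. By the estimate for $N_1$, it is at most $\|Y\|_F\,\varepsilon/\sqrt d\le\varepsilon$.

For the second term, the estimate for $N_2$ bounds a Hilbert–Schmidt norm:
$$\|L\Delta\|_{\rm HS}=\big\|(\mathbb E_\mu-\mathbb E_S)(Y^{1/2}Au)\otimes A\big\|\le\varepsilon\sqrt\lambda .$$
Since $\mathcal Q^2\preceq\Sigma_S/(4\lambda)$, we also have $\|L\mathcal Q\|_{\rm HS}\le1/(2\sqrt\lambda)$. By Cauchy–Schwarz, the second term is at most $\varepsilon$.

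Finally, the estimate for $N_3$ gives $\Delta\preceq\varepsilon(\lambda+\Sigma_S+\Delta)$, and so $\Delta\preceq2\varepsilon(\lambda+\Sigma_S)$. Hence $\mathcal Q\Delta\mathcal Q\preceq2\varepsilon\Sigma_S$, and the third term is at most $2\varepsilon$. ∎

Suppose now that $T=K\tau$, and divide the rounds into consecutive epochs $I_1,\dots,I_K$ of length $\tau$. Fix lists $S_1,\dots,S_K$, and let $Z_j=\sqrt\tau Z_{S_j}$ be independent. Call $V_1,\dots,V_T\in\mathcal H$ *admissible* if

$$\sum_{t\in I_j}V_tYV_t\preceq\mathbb EZ_jYZ_j+\frac\tau nI\qquad\text{for all }j\text{ and all }0\preceq Y\preceq I. \tag{2}$$

Replacing any terms by zero preserves admissibility. A shorter sequence is called admissible if its extension by zeros is.

**Lemma 4.2 (Gaussian comparison for adaptive sums).** *Let $\xi_t$ be independent uniform signs, and let $V_t$ depend only on $\xi_1,\dots,\xi_{t-1}$. If $(V_t)$ is always admissible, then*
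$$\mathbb E\,\lambda_{\max}\Big(\sum_t\xi_tV_t\Big)\le C\sqrt T.$$

*Proof.* We use Lindeberg's replacement method, one epoch at a time. Let $\theta=n/\sqrt T$ and $F(H)=\theta^{-1}\ln\operatorname{tr}e^{\theta H}$. Then $\lambda_{\max}\le F\le\lambda_{\max}+\sqrt T$.

Let $W=e^{\theta H}/\operatorname{tr}e^{\theta H}$ and $q_W(X)=\int_0^1\operatorname{tr}(W^sXW^{1-s}X)\,ds$. By Duhamel's formula and Hölder's inequality, $f(s)=\operatorname{tr}e^{\theta(H+sX)}$ satisfies $|f^{(k)}|\le(\theta\|X\|)^kf$. Thus $|(\ln f)'''|\le6(\theta\|X\|)^3$, and Taylor's theorem gives

$$\Big|F(H+X)-F(H)-\langle W,X\rangle-\frac\theta2\big(q_W(X)-\langle W,X\rangle^2\big)\Big|\le\theta^2\|X\|^3. \tag{3}$$

We claim that (2) implies

$$\sum_{t\in I_j}q_W(V_t)\le\mathbb Eq_W(Z_j)+\frac\tau n. \tag{4}$$

Let $\Pi_k$ project onto the first $k$ eigenvectors of $W$, ordered by decreasing eigenvalue. For $k\le l$, take $Y=\Pi_l$ in (2) and pair with $\Pi_k$. Since $\operatorname{tr}\Pi_k=\operatorname{tr}\Pi_k\Pi_l$, this gives
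$$\sum_{t\in I_j}\operatorname{tr}(\Pi_kV_t\Pi_lV_t)\le\mathbb E\operatorname{tr}(\Pi_kZ_j\Pi_lZ_j)+\frac\tau n\operatorname{tr}\Pi_k\Pi_l .$$
Each term is symmetric in $k$ and $l$, so the inequality holds for all pairs. Both $W^s$ and $W^{1-s}$ are nonnegative combinations of the $\Pi_k$, and $\operatorname{tr}W^sW^{1-s}=1$. Taking these combinations and integrating over $s$ proves (4).

Put $X_j=\sum_{t\in I_j}\xi_tV_t$. By (1) and (2), $\sum_{t\in I_j}V_t^2\preceq2\tau I$. Lemma 3.2(a) then shows that $\mathbb E\|X_j\|^3$ and $\mathbb E\|Z_j\|^3$ are $O((\tau n)^{3/2})$.

Take $H=\sum_{i<j}X_i+\sum_{i>j}Z_i$, and condition on the earlier signs and the later Gaussians. Both $X_j$ and $Z_j$ then have mean zero, and $\mathbb Eq_W(X_j)=\mathbb E\sum_{t\in I_j}q_W(V_t)$. Moreover, $\mathbb E\langle W,Z_j\rangle^2\le\tau\lambda$ by (1). Hence (3) and (4) give

$$\mathbb EF(H+X_j)-\mathbb EF(H+Z_j)\le\frac\theta2\Big(\frac\tau n+\tau\lambda\Big)+C\theta^2(\tau n)^{3/2}.$$

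The left sides telescope over $j$, and we obtain
$$\mathbb EF\Big(\sum_jX_j\Big)\le\mathbb EF\Big(\sum_jZ_j\Big)+\sqrt T+Cn^{7/2}\sqrt{T/K}.$$
The last term is $C\sqrt T$. By (1), Lemma 3.1 applies to $\sum_jZ_j$ with $\sigma^2=T$ and $v^2=Tn^{-3}$. It gives $\mathbb E\|\sum_jZ_j\|=O(\sqrt T)$, which completes the proof. ∎

Backward induction, as in [RSS12], turns this estimate into a prediction rule.

**Lemma 4.3 (Linear regret for the residuals).** *There is a rule that outputs $w_t\in\mathbb R$ after seeing $V_t$ and before seeing $\zeta_t\in[-1,1]$, with the following guarantee. If $(V_t)$ is admissible, then for every state $\rho$,*
$$\sum_t\zeta_t\big(\langle\rho,V_t\rangle-w_t\big)\le C\sqrt T.$$

*Proof.* Given an admissible prefix $V_1,\dots,V_t$, define
$$\Phi_t(H)=\sup\ \mathbb E\,\lambda_{\max}\Big(H+\sum_{s>t}\xi_sV_s\Big).$$
The supremum is over continuations that are always admissible and in which $V_s$ depends only on $\xi_{t+1},\dots,\xi_{s-1}$. The function $\Phi_t$ is finite and convex. With $H=\sum_{s<t}\zeta_sV_s$, output
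$$w_t=\tfrac12\big(\Phi_t(H+V_t)-\Phi_t(H-V_t)\big).$$
If the prefix is not admissible, output $0$.

By convexity and the definition of $\Phi_{t-1}$,
$$\Phi_t(H+\zeta_tV_t)\le\tfrac12\big(\Phi_t(H+V_t)+\Phi_t(H-V_t)\big)+\zeta_tw_t\le\Phi_{t-1}(H)+\zeta_tw_t .$$
Summing gives $\lambda_{\max}(\sum_t\zeta_tV_t)\le\Phi_0(0)+\sum_t\zeta_tw_t$. Lemma 4.2 bounds $\Phi_0(0)$. ∎

**Proposition 4.4 (Forecasting bound).** *For finite $\mathcal E$, there is a deterministic forecaster with regret $O(\sqrt T+dn^{13}\ln(dT|\mathcal E|))$.*

*Proof.* The claim is trivial if $T\le K$. Otherwise, add $0$ to $\mathcal E$ and append rounds with zero effect and zero label until $K$ divides $T$. This at most doubles $T$ and cannot decrease the regret.

An expert is specified by lists $S_j=(A_{j,1},\dots,A_{j,\ell})\in\mathcal E^\ell$ for $j\le K$, and by numbers $a_{j,i}$ on the grid of mesh $\lambda/(dT)$ in $[0,1]$. The logarithm of the number of experts is $O(dn^{13}\ln(dT|\mathcal E|))$.

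In round $t\in I_j$, the expert computes $V_t=\mathcal R_{S_j}E_t$. Then
$$E_t=V_t+\sum_i\alpha_{t,i}A_{j,i},\qquad \alpha_{t,i}=\frac1\ell\big\langle A_{j,i},(\lambda+\Sigma_{S_j})^{-1}E_t\big\rangle,$$
and $\sum_i|\alpha_{t,i}|\le d/\lambda$. The expert obtains $w_t$ from Lemma 4.3 and forms $\hat z_t=w_t+\sum_i\alpha_{t,i}a_{j,i}$. It predicts the point $x_t\in[-3,3]$ nearest to $\hat z_t$. On receiving $y_t$, it sets $\zeta_t=(y_t-x_t)/6$.

Fix the data sequence and a state $\rho$, and write $z_t=\operatorname{tr}E_t\rho$. Choose $S_j$ by applying Lemma 4.1 to the empirical distribution of the effects in epoch $j$. Choose $a_{j,i}$ to be the grid point nearest to $\operatorname{tr}A_{j,i}\rho$.

For this expert, $(V_t)$ is admissible. Also, $z_t-\hat z_t$ differs from $\langle\rho,V_t\rangle-w_t$ by at most $1/T$. The choice of $x_t$ ensures $(y_t-x_t)(\hat z_t-x_t)\le0$, so
$$(y_t-x_t)^2-(y_t-z_t)^2\le2(y_t-x_t)(z_t-x_t)\le12\,\zeta_t(z_t-\hat z_t).$$
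By Lemma 4.3, this expert has regret $O(\sqrt T)$ against $\rho$.

Aggregating all experts by Lemma 3.3 with the uniform prior gives the claimed bound. The forecaster is deterministic and the bound holds for every sequence, so it also holds against adaptive adversaries. ∎

*Proof of Theorem 2.1.* Round each effect to a $1/T$-net of size $e^{h_T(\mathcal E)}$. This changes the regret of any sequence of states by at most $4$. Apply Proposition 4.4 and then Proposition A.1 to the net. ∎

### 4.2 Lower bounds

An *$(M,\varepsilon)$-tree in $\mathcal E$* consists of states $\rho_x$, for $x\in\{\pm1\}^M$, and effects $E_i\in\mathcal E$ depending only on $x_1,\dots,x_{i-1}$, such that
$$\operatorname{tr}E_i\rho_x=\tfrac12+\varepsilon x_i\qquad\text{for all }i\text{ and }x.$$
The following testing argument is standard.

**Lemma 4.5.** *If $\mathcal E$ contains an $(M,\varepsilon)$-tree with $\varepsilon\le1/4$ and $M\le T$, then $R_T(\mathcal E)=\Omega(\min\{M,T\varepsilon^2\})$.*

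*Proof.* Draw $x$ uniformly, and let $k=\min\{\lfloor T/M\rfloor,\lceil1/(32\varepsilon^2)\rceil\}$. Present each $E_i$ for $k$ rounds, and repeat $E_M$ in any remaining rounds. Generate the labels by measuring fresh copies of $\rho_x$. The expected excess loss over $\rho_x$ in a round equals the mean squared error of the predicted probability.

During block $i$, the learner's only information about $x_i$ comes from at most $1/(32\varepsilon^2)$ labels. The two possible laws of one label have relative entropy at most $22\varepsilon^2$. By Pinsker's inequality, any guess of $x_i$ is wrong with probability at least $1/8$. Each of these $Mk$ rounds therefore contributes at least $\varepsilon^2/8$. ∎

The next construction stores $\Omega(D^2)$ signs per added qubit by reusing one register of dimension $D$. Reading a block of signs requires knowing all the preceding blocks, so the effects have long descriptions.

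**Lemma 4.6.** *Let $D=2^k$, $m\ge1$ and $k+m\le n$. There is an $(m\lceil D^2/2\rceil,\,1/(16D))$-tree of effects. For $m=1$ it lies in $\mathcal S_2$.*

*Proof.* Let $H=\sum_P\xi_PP$, summed over all $D^2$ Pauli operators on $k$ qubits with independent uniform signs. Every unit vector satisfies $\sum_P\langle u,Pu\rangle^2=D$. Hoeffding's inequality and a $1/4$-net of the unit sphere give
$$\Pr(\|H\|>8D)\le2\cdot9^{2D}e^{-8D}<\tfrac12 .$$
By the Sauer–Shelah lemma, the sign patterns with $\|H\|\le8D$ shatter a set $S$ of $\lceil D^2/2\rceil$ Pauli operators. So for each $x\in\{\pm1\}^S$ there is a Hermitian $B_x$ with $\|B_x\|\le1$ and $\operatorname{tr}PB_x=x_P/8$ for all $P\in S$.

Define an isometry $U_x:\mathbb C^D\to\mathbb C^D\otimes\mathbb C^2$ by
$$U_x=\sqrt{(I+B_x)/2}\otimes|0\rangle+\sqrt{(I-B_x)/2}\otimes|1\rangle .$$
The state $U_xU_x^*/D$ has marginal $I/D$ on the first register. It gives the effect $(I+P\otimes Z)/2$ probability $\frac12+x_P/(16D)$. This is the tree for $m=1$.

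For $m>1$, let $x$ be the first block of signs. Let $\rho'$ be the state already constructed for the other $m-1$ blocks, and set
$$\rho=(U_x\otimes I)\,\rho'\,(U_x\otimes I)^*,$$
where $U_x$ acts on the register $\mathbb C^D$. By induction $\rho'$ has marginal $I/D$ on that register. Hence so does $\rho$, and the first block is read as in the case $m=1$.

For later blocks, replace each effect $E'$ by $(U_x\otimes I)E'(U_x\otimes I)^*$. This is an effect, it depends only on earlier signs, and its probability is $\operatorname{tr}E'\rho'$. All effects act as the identity on the unused qubits. ∎

*Proof of Proposition 2.4.* The upper bound is from [ACH+18]. For the lower bound, take $m=\lceil\gamma n/4\rceil$, and let $D=2^k$ be the largest power of two not exceeding $(T/m)^{1/4}$. Then $k+m\le n$ and $mD^2\le T$. Lemmas 4.5 and 4.6 give regret $\Omega(\min\{mD^2,T/D^2\})=\Omega(\sqrt{mT})$. ∎

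*Proof of Theorem 2.2.* Consider the second range first. Choosing a support and rounding each coefficient to precision $1/(\kappa T)$ shows that $h_T(\mathcal S_\kappa)=O(\kappa\ln(dT))=O(\kappa n)$. Theorem 2.1 gives regret $O(\sqrt T+\kappa dn^{14})=O(\sqrt T)$. For the lower bound, use Lemmas 4.5 and 4.6 with $m=1$ and with $D$ the largest power of two not exceeding $\min\{T^{1/4},d/2\}$.

In the first range, only the lower bound is needed. Put
$$m=\lceil\gamma n/4\rceil,\qquad k=n-m,\qquad N=\big\lceil\tfrac12\sqrt{T/m}\,\big\rceil,\qquad \frac2p=\frac{1-\gamma/2}{1-\gamma/4}.$$
Then $2^{2k/p}\ge\frac12d^{1-\gamma/2}\ge\frac12\sqrt T$. So Lemma 3.4 supplies $N$ characters $\chi_1,\dots,\chi_N$ of $\{\pm1\}^k$ on whose span the $L^p$ and $L^2$ norms are equivalent. By Hölder's inequality, there is $c_\gamma\in(0,\frac12]$ with $\|f\|_{L^1}\ge c_\gamma\|f\|_{L^2}$ on that span. For all real $c_{ji}$, it follows that

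$$\max_{y\in\{\pm1\}^m,\ z\in\{\pm1\}^k}\ \sum_{j,i}c_{ji}\,y_j\chi_i(z)\ \ge\ \sum_j\mathbb E_z\Big|\sum_ic_{ji}\chi_i(z)\Big|\ \ge\ \frac{c_\gamma}{\sqrt N}\sum_{j,i}|c_{ji}| .$$

By separation, the convex hull of the vectors $(y_j\chi_i(z))_{j,i}$ contains the cube of radius $c_\gamma/\sqrt N$. Each function $y_j\chi_i(z)$ is a diagonal Pauli operator $P$, and each distribution on $(y,z)$ is a diagonal state. The effects $(I+P)/2$ therefore form an $(mN,\,c_\gamma/(2\sqrt N))$-tree in $\mathcal S_2$. Since $mN\le T$, Lemma 4.5 gives regret $\Omega_\gamma(\sqrt{nT})$. ∎

*Proof of Corollary 2.3.* A circuit with $G$ gates touches at most $2G$ ancillas. Listing the gate positions and approximating each gate to precision $O(1/(GT))$ gives $h_T=O(G\ln(GT))$, which is $O(Gn)$ in the stated ranges. The upper bounds follow as before. Both lower bounds in Theorem 2.2 use only effects $(I+P)/2$, and each of these needs one ancilla and at most $n$ gates. ∎

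## 5 AI disclosure

This paper, including its proofs, was written by an AI system.

## Appendix A. Announcing the state before the effect

A forecaster's predictions need not be consistent with any state. Following the idea of [CO18], we penalize the inconsistency through a separating functional. Here the penalty takes the form of synthetic examples, so the forecaster only ever receives effects from $\mathcal E$.

**Proposition A.1.** *Let $\mathcal E$ be finite. If a deterministic forecaster has regret at most $R$ on every sequence of $T$ examples from $\mathcal E\times[-3,3]$, then $R_T(\mathcal E)\le2R$.*

*Proof.* We first define a randomized learner. In round $t$, let $x_t(E)$ be the prediction that the forecaster would make on $E$. The learner announces a state $\sigma_t$ attaining
$$\delta_t=\min_\sigma\max_{E\in\mathcal E}|\operatorname{tr}E\sigma-x_t(E)|.$$
By the minimax theorem, there is a distribution $p_t$ on pairs $(E,s)\in\mathcal E\times\{\pm1\}$ such that

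$$\mathbb E_{p_t}\,s\big(\operatorname{tr}E\rho-x_t(E)\big)\ge\delta_t\qquad\text{for every state }\rho. \tag{5}$$

After the round, the learner tosses a fair coin.

- On heads, it feeds $(E_t,b_t)$ to the forecaster.
- On tails, it draws $(E,s)\sim p_t$ and feeds $(E,y)$. Here $y\in\{\pm3\}$ has mean $\bar x_t(E)+s$, and $\bar x_t(E)$ is $x_t(E)$ clipped to $[0,1]$.

Let $\pi$ be the law of these random choices. Regard the finitely many runs as experts, and announce the exponentially weighted average of their states, using Lemma 3.3 with $D=1$. This average is a deterministic function of the earlier data.

Fix the data and a comparator $\rho$. Let $\nu$ be the law of the same process, except that each synthetic label has mean $\operatorname{tr}E\rho+s$. Put
$$\Gamma=\mathbb E_\nu\sum_t\mathbb E_{p_t}\big(\operatorname{tr}E\rho-x_t(E)\big)^2 .$$
Two laws on $\{\pm3\}$ with means $a,a'\in[-1,2]$ have relative entropy at most $(a-a')^2/(9-a'^2)\le(a-a')^2/5$. Clipping can only move $x_t(E)$ closer to $\operatorname{tr}E\rho$. The chain rule therefore gives $\mathrm{KL}(\nu\|\pi)\le\Gamma/10$.

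Write $z=\operatorname{tr}E\rho$. Under $\nu$, the forecaster's expected excess loss on a synthetic example is $(z-x_t(E))^2+2s(z-x_t(E))$. Its regret guarantee and (5) imply
$$\frac12\,\mathbb E_\nu\sum_t\Big[(b_t-x_t(E_t))^2-(b_t-\operatorname{tr}E_t\rho)^2+2\delta_t\Big]+\frac\Gamma2\le R .$$
By convexity and $|b_t-\operatorname{tr}E_t\sigma_t|\le1$, we have $(b_t-\operatorname{tr}E_t\sigma_t)^2\le(b_t-x_t(E_t))^2+2\delta_t$. So under $\nu$, the states $\sigma_t$ have expected regret at most $2R-\Gamma$ against $\rho$.

By Lemma 3.3, the averaged states have regret at most $2R-\Gamma+\Gamma/5\le2R$. ∎
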